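# Near-Optimal Control Synthesis of Decoupled Stochastic Multi-agent Systems: a Worst-Case Tractability Threshold at Horizon log* N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor-based synthesis certifies decoupled policies for large teams of stochastic agents, but does not bound their distance from the centralized optimum. We determine, up to an additive constant, the horizon up to which that optimum can be approached at scale. Consider $N$ heterogeneous, dynamically decoupled agents with finite input sets. Fix an additive accuracy and an automaton over team propositions such as "all agents are safe" or "at least three agents have arrived". Let $\log^*$ be the iterated logarithm. Up to horizon $\log^*N-O(1)$, the optimal value function is uniformly close to a tensor of rank at most $\log\log N$, and shared randomness with $O((\log\log N)^2)$ broadcast bits per step suffices for near-optimal control. For finite-state agents, a certified controller is then computed with almost linearly many arithmetic operations. At horizon $\log^*N+O(1)$, for one reach-avoid specification and agents of polynomial size, rank $2^{\Omega(\sqrt N)}$ and $\Omega(N)$ bits can be necessary, and it is NP-hard to tell optimal probability 1 from probability near 0. The constants in the upper bound are towers of exponentials, so the construction is not a practical algorithm.

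## 1. Introduction

Robot fleets and power networks consist of many uncertain components that move independently but must meet a joint requirement. When the requirement is a temporal logic formula, its best satisfaction probability is given by dynamic programming on the product of the agents and an automaton. Both the joint state space and the joint input space are exponential in the number $N$ of agents.

Wang et al. (2025a) avoid these spaces by letting each agent act on its own state and the automaton mode. The value function of such a decoupled policy has a Canonical Polyadic Decomposition (CPD) that can be computed agent by agent. Wang et al. (2025b), the starting point of this paper, carry the resulting lower bounds to continuous-state agents. Later work treats counting specifications (Qiu et al., 2026) and robust models (Wang et al., 2026). All four papers improve the policy heuristically, and none bounds its distance from the optimum. On a two-agent benchmark, Wang et al. (2026) certify 0.65, against 0.82 for centralized methods.

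This leaves open when the centralized optimum itself escapes the curse of dimensionality. Sparse sampling (Kearns et al., 2002) still enumerates the joint inputs. Results on weakly coupled processes (Zhang et al., 2025) concern additive rewards averaged over many agents. The schemes of Li and Yuan (2013) and Fu et al. (2018) select from an explicit list of items or actions. Known hardness results for products of independent processes use long or unbounded horizons (Papadimitriou and Tsitsiklis, 1999; Jonáš et al., 2026).

**Contributions.** Fix an accuracy $\varepsilon$ and a specification whose propositions have a fixed margin (Section 2.3). Conjunctions, disjunctions and bounded counts over the agents all have one. For agents with finite input sets, we show that three resources change order at the same horizon.

| | $T\le\log^*N-C_1$, every team | $T\ge\log^*N+C_2$, worst case |
|---|---|---|
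| Computation (finite agents) | $\varepsilon$-optimal synthesis in almost linearly many operations | NP-hard to tell value $1$ from value $\le\varepsilon$ |
| Approximate rank of the optimal value | at most $\log\log N$ | $2^{\Omega(\sqrt N)}$ at error $1/4$ |
| Broadcast bits per step (shared randomness) | $O((\log\log N)^2)$ | $\Omega(N)$ |

The left column follows from Theorem 1, and the right column is Theorem 2. At a fixed horizon, the synthesis cost is linear in $N$ and $O(\log\log N)$ broadcast bits suffice. Theorem 3 shows that this many bits are needed by a controller that serves all initial states. Theorem 1 also covers arbitrary counting thresholds and weighted capacity constraints, up to a fixed relative tolerance. The main step is to show that one Bellman maximization over the joint inputs costs a single exponential in the size of a suitable representation, whatever $N$ is.

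Several ingredients are borrowed. The separation of large and small contributions follows Poisson approximation arguments (Li and Yuan, 2013; Daskalakis and Papadimitriou, 2015). We also use random grouping (Alon et al., 1995), sparsification by sampling (Althöfer, 1994), probabilistic counting (Flajolet and Martin, 1985) and leader election (Willard, 1986). The lower bounds iterate the equality test of Ambainis (1996). The overall pattern has an analogue in logic: the composition theorem of Feferman and Vaught (1959) and the non-elementary lower bounds of Frick and Grohe (2004) and Dawar et al. (2007).

## 2. Framework and approach

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. Let $\exp_0(a)=a$ and $\exp_{j+1}(a)=2^{\exp_j(a)}$. Then $\log^*a$ is the least $j$ with $\exp_j(1)\ge a$. A CPD of rank $R$ is a function of the form $\sum_{z=1}^Rc_z\prod_{i=1}^Nv_{i,z}(x_i)$ with real coefficients. All maps are Borel. An *operation* is an arithmetic operation, a comparison, or a draw from a given finite distribution.

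### 2.2 System models

Agent $\mathbf M^i$ is a general Markov decision process with a Polish state space $\mathbb X_i$, a finite input set $\mathbb U_i$, a kernel $\mathbb T_i(\cdot\mid x_i,u_i)$ and an output map $g_i:\mathbb X_i\to[0,\infty)^k$. The team $\mathbf M$ has kernel $\prod_i\mathbb T_i$. This includes the difference equations $x_i^+=f_i(x_i,u_i)+w_i$ with independent disturbances. For finite agents, we measure the size of the model by $\|\mathbf M\|=\sum_i|\mathbb X_i|^2|\mathbb U_i|$.

A *strategy* chooses the joint input, possibly at random, from the whole joint history.

**Definition 1 (Broadcast strategy).** In a $b$-bit broadcast strategy, the agents and a coordinator share a random seed that is independent of the initial state and the disturbances. At each step the coordinator observes the joint history and sends one $b$-bit message to all agents. Each agent then chooses its input from its own history, the seed, and the messages and letters (Section 2.3) so far.

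The decoupled policies of Wang et al. (2025b) are $0$-bit broadcast strategies.

### 2.3 Specification

The team output is $y(x)=\sum_ig_i(x_i)$. Proposition $p_j$ holds if $y_j(x)\ge1$, and the letter of $x$ is $L(x)=\{j\in[k]:y_j(x)\ge1\}$. A specification is a deterministic finite automaton (DFA) $(Q,q_0,2^{[k]},\tau,q_f)$ whose accepting mode $q_f$ is absorbing.

Start from $x[0]=x$, and let $q$ be the mode after the initial letter has been read. We write $\mathbb P^{\mathbf C}_{q,T}(x)$ for the probability, under strategy $\mathbf C$, that $L(x[1]),\dots,L(x[T])$ drives $q$ to $q_f$. The optimal value function is $\mathcal V^*_{q,T}=\sup_{\mathbf C}\mathbb P^{\mathbf C}_{q,T}$.

**Definition 2 (Margin).** The propositions have margin $\gamma\in(0,1]$ if no $y_j(x)$ lies in $(1-\gamma,1)$.

Outputs in $\{0,1\}^k$ have margin 1. In that case $\neg p_j$ is an arbitrary conjunction of local conditions. Hence a DFA of Wang et al. (2025b) with $k$ Boolean formulae is of this type, and so is any DFA whose guards are Boolean combinations of those formulae. "At least $m$ agents are in a region" uses outputs in $\{0,1/m\}$ and has margin $1/m$.

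**Tolerant labelling.** To cover propositions without a margin, call a letter $l$ *admissible* at $x$ if
$$\{j:y_j(x)\ge1\}\subseteq l\subseteq\{j:y_j(x)>1-\gamma\}.$$
Let $\underline{\mathbb P}^{\mathbf C}_{q,T}(x)$ be the probability that every admissible word for $x[1],\dots,x[T]$ drives $q$ to $q_f$. Let $\overline{\mathbb P}^{\mathbf C}_{q,T}(x)$ be the probability that some admissible word does. With margin $\gamma$, both equal $\mathbb P^{\mathbf C}_{q,T}(x)$.

### 2.4 Problem statement & Approach

***Problem statement:*** *Given $\varepsilon>0$, synthesize a strategy $\mathbf C$ and a certificate $p_q(x)$ such that, for all $x$ and $q$,*
$$p_q(x)\le\mathbb P^{\mathbf C}_{q,T}(x)\le\mathcal V^*_{q,T}(x)\le p_q(x)+\varepsilon.\tag{1}$$

Tensor trees provide the first inequality. To obtain the last, Section 3 introduces a class of CPDs that is closed under expectation and approximately closed under maximization. Section 4 runs value iteration in this class. Section 5 shows that the resulting dependence on $T$ is unavoidable.

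## 3. Dynamic programming with union sketches

A *decoder* of width $D$ is a map $G:2^{[D]}\to[0,1]$. For probability laws $\mu_1,\dots,\mu_N$ on $2^{[D]}$, put
$$J_G(\mu_1,\dots,\mu_N)=\mathbb E\,G(B_1\cup\dots\cup B_N),\qquad B_i\sim\mu_i\text{ independent}.$$

**Definition 3 (Union sketch).** A union sketch of width $D$ is a function $x\mapsto J_G(\kappa_1(x_1),\dots,\kappa_N(x_N))$, where each *encoder* $\kappa_i$ maps $\mathbb X_i$ to laws on $2^{[D]}$.

**Lemma 1 (CPD of a sketch).** *A union sketch of width $D$ is a CPD of rank $2^D$ whose coefficients depend only on $G$.*

*Proof.* By Möbius inversion, $G(B)=\sum_{A\supseteq B}c_A$ for suitable $c_A$. Hence $J_G=\sum_Ac_A\prod_i\Pr(B_i\subseteq A)$. ∎

**Lemma 2 (Truncated sums).** *Let $\xi,\beta\in(0,1)$ and $D=\lceil2\cdot10^4\xi^{-4}\ln(2/\beta)\rceil$. Suppose agent $i$ holds $a_i\ge0$ and puts each element of $[D]$ into $B_i$ independently with probability $\min(1,\xi a_i/100)$. Then*
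$$\hat a=\min\Big(10,\ \frac{100\,|\bigcup_iB_i|}{\xi D}\Big)$$
*is within $\xi$ of $\bar a=\min(10,\sum_ia_i)$ with probability at least $1-\beta$.*

*Proof.* Put $\rho=\xi/100$. Each element lies in the union independently, with a probability $\pi$ satisfying
$$\rho\bar a-50\rho^2\le1-e^{-\rho\bar a}\le\pi\le\rho\sum_ia_i .$$
So $\min(10,\pi/\rho)$ is within $\xi/2$ of $\bar a$. By Hoeffding's inequality, the observed frequency is within $\rho\xi/2$ of $\pi$ with probability at least $1-\beta$. ∎

**Expectation.** Because the dynamics are decoupled,
$$\mathbb E\big[J_G(\kappa_1(x_1'),\dots,\kappa_N(x_N'))\mid x,u\big]=J_G\big(\mu_1^{x_1,u_1},\dots,\mu_N^{x_N,u_N}\big),\tag{2}$$
where $\mu_i^{x_i,u_i}=\int\kappa_i(x_i')\,\mathbb T_i(dx_i'\mid x_i,u_i)$.

**Maximization.** In view of (2), choosing a joint input means choosing one law from each agent's list.

**Proposition 1 (Closure under maximization).** *Let $G$ be a decoder of width $D\ge1$ and let $\eta\in(0,1]$. Put $n=\lceil200D/\eta\rceil$ and $D'=2^{n^{21}}$. There are a decoder $G'$ of width $D'$ and a map $\kappa$ from finite nonempty lists of laws on $2^{[D]}$ to laws on $2^{[D']}$, both depending only on $G$ and $\eta$, with the following properties. For any $N$ and any lists $S_1,\dots,S_N$, let*
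$$V=\max_{\mu_i\in S_i}J_G(\mu_1,\dots,\mu_N).$$

*(a) $|J_{G'}(\kappa[S_1],\dots,\kappa[S_N])-V|\le\eta$.*

*(b) Given a shared seed, a coordinator can send one message of $O(D'\log\log4N)$ bits from which each agent $i$, knowing only its own list, selects $\mu_i\in S_i$ so that $\mathbb E\,J_G(\mu_1,\dots,\mu_N)\ge V-\eta$.*

*(c) Computing $G'$ takes $2^{O(D')}$ operations. Computing $\kappa[S]$ and the local data for (b) takes $2^{O(D')}|S|$ operations. Given these data, the selection takes $2^{O(D')}N$ operations.*

The proof is in the Appendix. It first reduces to solutions in which the agents emit few elements in total, and then splits the agents into random groups. Up to a small total error, each group is either dominated by one agent or emits so rarely that its members' laws add up linearly. In both cases, what the group can achieve is determined by its members' best responses to a fixed list of prices. Only sums and minima of these response values are needed, and a union sketch can estimate them.

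## 4. Near-optimal synthesis below the threshold

**Theorem 1 (Certified near-optimal synthesis).** *There is an absolute constant $c$ such that the following holds. Take a DFA over $k\ge1$ propositions, a horizon $T\ge1$, and reciprocals $\varepsilon,\gamma$ of positive integers. Put*
$$P=\frac{2k|Q|}{\gamma\varepsilon},\qquad R=\exp_{T+1}(P^c).$$
*For every team as in Section 2.2 there are functions $\tilde{\mathcal V}_q$ and a strategy $\mathbf C$ such that:*

*(i) For all $x$, $q$ and all strategies $\mathbf C'$,*
$$\underline{\mathbb P}^{\mathbf C'}_{q,T}(x)-\varepsilon/2\le\tilde{\mathcal V}_q(x)\le\overline{\mathbb P}^{\mathbf C}_{q,T}(x)+\varepsilon/2 .$$
*In particular, if the propositions have margin $\gamma$, then (1) holds with $p_q=\tilde{\mathcal V}_q-\varepsilon/2$.*

*(ii) $\tilde{\mathcal V}_q$ is a CPD of rank at most $R$. Its coefficients do not depend on the team, and the factors of agent $i$ do not depend on the other agents.*

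*(iii) $\mathbf C$ is a broadcast strategy with $O(R\log\log4N)$ bits.*

*(iv) For finite agents, synthesis takes $R^{O(1)}\|\mathbf M\|$ operations and each control step takes $R^{O(1)}N$ operations. For rational data, $\tilde{\mathcal V}_q(x)$ is computed deterministically in time polynomial in $R$ and the input length.*

*Proof.* **Construction.** Put $\eta_t=\varepsilon2^{-t}/12$, so that $\sum_{t\ge0}\eta_t=\varepsilon/6$. We build sketches $\tilde{\mathcal V}_{q,t}$ of width $D_t$, with decoders $G_{q,t}$ and with encoders common to all modes. Start from $D_0=0$ and $\tilde{\mathcal V}_{q,0}=\mathbf 1[q=q_f]$.

At stage $t$, apply Lemma 2 to each output $y_j$, with $\xi=\gamma/3$ and $\beta=\eta_t/k$. The *sampled letter* $\hat l=\{j:\hat y_j\ge1-\gamma/2\}$ is admissible with probability at least $1-\eta_t$. Define
$$\mathcal W_{q,t}(x)=\mathbb E\,\tilde{\mathcal V}_{\tau(q,\hat l),t}(x).$$
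This is again a sketch. Its encoders run the $k$ encoders of Lemma 2 and the stage-$t$ encoder independently, on disjoint blocks of elements. Its decoder reads $\hat l$ from the first $k$ blocks and applies $G_{\tau(q,\hat l),t}$ to the last.

Apply (2) to $\mathcal W_{q,t}$, and then apply Proposition 1 with accuracy $\eta_t$ to the lists $S_i=(\mu_i^{x_i,u_i})_{u_i\in\mathbb U_i}$. This gives a sketch with
$$\Big|\tilde{\mathcal V}_{q,t+1}(x)-\max_u\mathbb E[\mathcal W_{q,t}(x')\mid x,u]\Big|\le\eta_t\quad\text{for all }x.\tag{3}$$
Placing the encoders of the different modes on disjoint blocks gives the common encoder of stage $t+1$. Finally set $\tilde{\mathcal V}_q=\tilde{\mathcal V}_{q,T}$.

Under $\mathbf C$, the coordinator runs the DFA on sampled letters. With $t+1$ steps left, it broadcasts its current mode and the message of Proposition 1(b). After the transition it samples the next letter with the stage-$t$ parameters.

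**Guarantee.** Under $\mathbf C$, (3) and Proposition 1(b) give $\mathbb E\,\mathcal W_{q,t}(x')\ge\tilde{\mathcal V}_{q,t+1}(x)-2\eta_t$. By induction, the sampled word is accepted with probability at least $\tilde{\mathcal V}_q(x)-\varepsilon/3$. It is inadmissible with probability at most $\varepsilon/6$. This proves the right inequality of (i).

Under any $\mathbf C'$, sample letters in the same way without showing them to the strategy. By (3) and induction, the sampled word is accepted with probability at most $\tilde{\mathcal V}_q(x)+\varepsilon/6$. That probability is at least $\underline{\mathbb P}^{\mathbf C'}_{q,T}(x)-\varepsilon/6$, which proves the left inequality.

**Size.** Let $z_t=P2^t(D_t+1)\ge2$. Both $1/\eta_t$ and the width of $\mathcal W_{q,t}$ are $z_t^{O(1)}$, and hence so is the parameter $n_t$ of Proposition 1. Since $D_{t+1}=|Q|2^{n_t^{21}}$, we have $z_{t+1}\le2^{z_t^{c_1}}$ for an absolute constant $c_1$. Choose $c\ge1$ with $cz^{c_1}\le z^c$ for all $z\ge2$. Then $z_{t+1}^c\le2^{z_t^c}$. Therefore $D_T\le\exp_T(P^c)$, and $2^{D_T}\le R$.

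Lemma 1 now gives (ii), and Proposition 1(b) gives (iii). The operation counts follow from (2) and Proposition 1(c), with the local data tabulated for every local state.

Apart from comparisons, computing the CPD uses only additions and multiplications of the data and of rational constants with $R^{O(1)}$ bits. Stage $t$ multiplies the degree of the resulting expressions by $D_{t+1}^{O(1)}$, and $\prod_{t=1}^TD_t\le R^{O(1)}$. Evaluating the CPD multiplies the degree by at most $N+1$. All numbers thus have length polynomial in $R$ and the input length. ∎

**Corollary 1 (Below the threshold).** *Fix the DFA, $\varepsilon$ and a margin $\gamma$, and let $C_1=\log^*(P^c)+4$. If $1\le T\le\log^*N-C_1$, then $\mathcal V^*_{q,T}$ is uniformly within $\varepsilon/2$ of a CPD of rank at most $\log\log N$. Moreover, (1) is achieved with $O((\log\log N)^2)$ broadcast bits and, for finite agents, with $(\log\log N)^{O(1)}\|\mathbf M\|$ operations.*

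*Proof.* We have $R\le\exp_{\log^*N-3}(1)<\log\log N$. ∎

**Remark 1 (Arbitrary thresholds).** Let the formula be in negation normal form, and let $\gamma<1$. Use separate propositions for the positive and negative occurrences of $p_j$, and multiply the outputs of the positive copy by $1-\gamma$. A literal that holds in an admissible letter then holds for the true output. So, without any margin, $p_q$ is a lower bound on the true satisfaction probability of $\mathbf C$. It is at most $\varepsilon$ below the optimum for the formula with literals tightened to $y_j\ge1/(1-\gamma)$ and $y_j\le1-\gamma$.

Some margin or tolerance is necessary unless P = NP. If each agent adds its weight to one of two outputs of its choice, then $\Diamond(p_1\wedge p_2)$ encodes Partition at $T=1$.

**Remark 2 (Continuous states).** Parts (i)–(iii) need no abstraction. For computation, take finite abstractions with margin $\gamma$ and simulation relations $\hat{\mathbf M}^i\preceq_0^{\delta_i}\mathbf M^i$. Control refinement lowers the satisfaction probability from related initial states by at most $T\sum_i\delta_i$ (Haesaert and Soudjani, 2021; Wang et al., 2025b). If the relations hold in both directions, the refinement of $\mathbf C$ is therefore $(\varepsilon+2T\sum_i\delta_i)$-optimal.

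## 5. Worst-case benchmarks

All teams in this section have outputs in $\{0,1\}^4$ and the reach-avoid specification
$$\phi_0=\big(p_3\wedge\neg(p_1\wedge p_2)\big)\ \mathsf U\ p_4 .$$
An agent *asserts* $p_j$ when its $j$-th output is 1. An input that is unavailable in a state acts as a fixed available one.

### 5.1 A membership test of duration log* N + O(1)

One agent is the *verifier* and the others are *witnesses*. There is a set of at most $2N$ *names*. When the test starts, each witness holds at most one name, and the verifier holds a nonempty set of $r$-tuples of names. These holdings are determined by the agents' own states. The test checks whether, for some tuple, every name is held by a witness.

**Codes.** Fix a power of two $\ell_0\ge4$, assume $2N>\ell_0$, and put $\ell_{j+1}=2^{\ell_j}$. Let $\mathbb F_j$ be the field with $\ell_j^2$ elements, arranged in an $\ell_j\times\ell_j$ array, and let $\Sigma_j=\mathbb F_j^2$. Since
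$$|\Sigma_{j+1}|=2^{4\ell_j}\le|\mathbb F_j|^{\ell_j},$$
we can assign to the symbols $a\in\Sigma_{j+1}$ distinct polynomials $F_a$ over $\mathbb F_j$ of degree less than $\ell_j$.

Let $d\ge0$ be least with $\ell_{d+1}\ge2N$. Then $d\le\log^*N$ and $\ell_d<2N$. Identify the names with elements of $\Sigma_{d+1}$.

**Dynamics.** There are $r$ channels, which run in parallel with independent noise.

1. With the first input, the verifier chooses one of its tuples and *commits* to one name of it on each channel. On each channel, each witness either commits to its own name or withdraws for good.
2. An agent that commits to $a\in\Sigma_{j+1}$ moves to a state $(a,\iota)$, with $\iota$ uniform in $[\ell_j]$. Its next input is a point $\omega\in\mathbb F_j$, taken from row $\iota$ by the verifier and from column $\iota$ by a witness. This input commits the agent to $(\omega,F_a(\omega))\in\Sigma_j$.
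3. Once the commitments lie in $\Sigma_0$, the agents spell them out in binary, channel after channel and one bit per step. Bit 0 asserts $p_1$ and bit 1 asserts $p_2$. A spelling witness also asserts $p_3$. A witness that has withdrawn from the current channel is silent.
4. The verifier asserts $p_3$ at all times before the spelling, and $p_4$ after it.

The test takes $d+2+4r\log\ell_0$ steps. Only the names are used in $\Sigma_{d+1}$, so each agent has $N^{O(r)}$ states and inputs. For fixed $r$ and $\ell_0$, the agents can be constructed in polynomial time.

**Lemma 3 (Membership test).** *If all names in some tuple of the verifier are held by witnesses, then $\phi_0$ can be satisfied with probability 1. Otherwise, every strategy satisfies it with probability at most $2/\ell_0$.*

*Proof.* In the first case, let exactly one matching witness commit on each channel. At every level, let it and the verifier choose the point where their column and row cross. Their symbols then stay equal.

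In the second case, some channel carries a verifier's name that no witness holds. If all witnesses withdraw from that channel, $p_3$ fails during its spelling. Otherwise fix a witness that commits there. It starts with a different symbol from the verifier, and the two must end with the same symbol to avoid $p_1\wedge p_2$.

Distinct symbols $a,a'\in\Sigma_{j+1}$ can lead to equal ones only if $F_a$ and $F_{a'}$ agree at the crossing point. That point is uniform in $\mathbb F_j$ and is drawn after the commitments. Agreement therefore has probability less than $1/\ell_j$. Summing over the levels gives at most $2/\ell_0$. ∎

### 5.2 Above the threshold

We use two published results.

- It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than $9/10$ of the clauses (Håstad, 2001).
- Every real matrix that is entrywise within $1/3$ of $(\mathbf 1[X\cap Y\ne\emptyset])_{X,Y\subseteq[n]}$ has rank $2^{\Omega(\sqrt n)}$ (Razborov, 2003; see also Sherstov, 2011).

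**Theorem 2 (Intractability at horizon $\log^*N+O(1)$).** *For every $\varepsilon\in(0,1)$ there is a constant $C_2$ such that the following hold for $\phi_0$, for horizon $T=\log^*N+C_2$ or any larger one, and for teams of $N$ agents with at most $N^{C_2}$ states and inputs each.*

*(i) It is NP-hard to distinguish $\mathcal V^*_{q_0,T}(x)=1$ from $\mathcal V^*_{q_0,T}(x)\le\varepsilon$.*

*(ii) For all large $N$ there is a team for which every CPD uniformly within $1/4$ of $\mathcal V^*_{q_0,T}$ has rank $2^{\Omega(\sqrt N)}$.*

*(iii) For all large $N$ there are a team and a state of optimal value 1 from which every broadcast strategy with at most $N/100$ bits succeeds with probability at most $\varepsilon$.*

*Proof.* Choose an even $r$ with $0.9^r\le\varepsilon/3$, and a power of two $\ell_0\ge\max(32,6/\varepsilon)$. Each team below makes at most two steps before running the test.

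(i) Take a 3-CNF formula. By adding unused variables, we may assume that the number of variables is large and at least the number of clauses. Use one witness per variable, and let the names be the literals.

In the first step, each witness chooses one of its two literals, while the verifier draws $r$ independent uniform clauses. The verifier's tuples consist of one literal from each drawn clause. The witnesses' choices form an assignment, which is fixed before the clauses are seen. By Lemma 3, the optimal value is 1 for a satisfiable formula. In the other case it is at most $0.9^r+2/\ell_0\le\varepsilon$.

(ii) Let $n=\lfloor(N-1)/2\rfloor$. Take witnesses $A_1,\dots,A_n,B_1,\dots,B_n$, and let any spare agent stay silent. Each witness has two initial states, in which it holds either its own identity or nothing. Use two channels, and give the verifier the pairs $(A_i,B_i)$, $i\in[n]$.

Let $X$ and $Y$ index the $A$- and $B$-witnesses that hold their identity. The optimal value is 1 if $X\cap Y\ne\emptyset$, and at most $1/16$ otherwise. Restricted to these initial states, a CPD of rank $R$ is a matrix in $(X,Y)$ of rank at most $R$. If its error is at most $1/4$, this matrix is within $1/3$ of the intersection matrix.

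(iii) Use the same witnesses, now with a single initial state each. In step one, $A_i$ draws a uniform bit $a_i$. In step two, $B_i$ chooses a bit $a_i'$, while the verifier draws $r/2$ independent uniform indices. The witnesses hold the names $(A_i,a_i)$ and $(B_i,a_i')$. For each drawn index $i$, a tuple of the verifier contains $(A_i,\beta)$ and $(B_i,\beta)$, for a bit $\beta$ of its choice. A centralized strategy sets $a'=a$ and succeeds surely.

Now take a $b$-bit broadcast strategy and fix its seed. The first message, the first two letters and the $B$-witnesses' histories up to time 1 do not depend on $a$. So $a'$ is one of at most $2^b$ fixed strings. By Hoeffding's inequality, one of these agrees with $a$ in more than $0.6n$ places with probability at most $2^be^{-0.02n}$. This is $o(1)$ for $b\le N/100$. By Lemma 3, the success probability is at most $o(1)+0.6^{r/2}+2/\ell_0$, which is at most $\varepsilon$ for large $N$. ∎

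Taking $N=\exp_{T-C_2}(1)$ in (ii) shows that the height of the tower in Theorem 1 is optimal up to an additive constant.

### 5.3 Broadcast at a fixed horizon

**Theorem 3 ($\log\log N$ bits are necessary).** *For $\phi_0$, any $T\ge2$ and all large $N$, there is a team of $N$ agents with $O(1)$ states each for which every broadcast strategy that is $1/2$-optimal from all initial states uses at least $\log\log N-4$ bits.*

*Proof.* One agent asserts $p_3$ at time 0, nothing at time 1, and $p_4$ from time 2 on. Each other agent starts silent and is either ready or not. A ready agent may choose to speak, in which case it asserts $p_3$ and a uniformly random one of $p_1,p_2$ at time 1. With $s\ge1$ speakers the success probability is $2^{1-s}$, and with none it is 0. The optimum is thus 1 whenever some agent is ready.

Let $\bar\sigma=\lfloor\frac12\log N\rfloor$. Draw $\sigma$ uniformly from $[\bar\sigma]$, and make the $N-1$ agents ready independently with probability $2^{-\sigma}$. The average optimal value is $1-o(1)$.

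Fix the seed of a $b$-bit strategy. Each message determines the set of agents that speak if ready. For a set of size $a$, the average success probability is
$$\frac2{\bar\sigma}\sum_{\sigma=1}^{\bar\sigma}\Big[(1-2^{-\sigma-1})^a-(1-2^{-\sigma})^a\Big]\le\frac2{\bar\sigma},$$
because the sum telescopes. Summing over the messages gives $2^{b+1}/\bar\sigma\ge1/2-o(1)$, which implies the claim. ∎

## 6. Conclusions

For a fixed specification with a margin and a fixed accuracy, near-optimal centralized synthesis for decoupled agents is tractable up to horizon $\log^*N-O(1)$. In the worst case, the curse of dimensionality affects computation, tensor rank and communication a constant number of steps later. Since $\log^*N$ grows so slowly, the practical message is largely negative: unless P = NP, a polynomial-time method for general horizons can promise tight certificates only under further assumptions. Which assumptions on the dynamics reduce the tower to a polynomial remains open, as does the position of the threshold for robust models.

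## Appendix: Proof of Proposition 1

Put $\xi=n^{-9}$ and $H=n^8$, and recall that $n\ge200D$. Let $\Omega$ be the family of nonempty subsets of $[D]$. We identify a law with its restriction to $\Omega$, a nonnegative vector of total mass $|\mu|\le1$. Functions on $\Omega$ are extended by $0$ at $\emptyset$, and $\langle\theta,\mu\rangle=\sum_{B\in\Omega}\theta(B)\mu(B)$. For a group $I$ of agents, $\mu_I$ denotes the law of the union of independent sets with laws $\mu_i$, $i\in I$.

**Step 1: Reduction to bounded total mass.** For $K\subseteq[D]$, let $G_K(B)=G(B)\mathbf 1[K\subseteq B]$. A *$K$-thinning* is a map that sends each $B$ to some $B'$ with $B\setminus K\subseteq B'\subseteq B$. Let $S_i^K$ be the convex hull of the images of the laws in $S_i$ under $K$-thinnings.

If a union of thinned sets contains $K$, it equals the original union. Hence
$$G_K\Big(\bigcup_iB_i'\Big)\le G\Big(\bigcup_iB_i\Big).\tag{4}$$
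In particular, $J_{G_K}\le V$ on $\prod_iS_i^K$.

Conversely, there are $K$ and $\mu_i^\circ\in S_i^K$ with
$$\sum_i|\mu_i^\circ|\le n^2,\qquad J_{G_K}(\mu_1^\circ,\dots,\mu_N^\circ)\ge V-1/n.\tag{5}$$
To see this, take optimal laws, put $s_j=\sum_i\Pr(j\in B_i)$, and let $K=\{j:s_j>n\}$. Let each agent keep each $j\in K\cap B_i$ independently with probability $n/s_j$. The expected total size of the thinned sets is at most $Dn\le n^2$. Their union misses an element of $K$ with probability at most $De^{-n}\le1/n$.

Steps 2–4 are carried out for each $K$, which we omit from most of the notation.

**Step 2: A seminorm and two nets.** Let $\mathcal F$ consist of the constant $\mathbf 1$ on $\Omega$ and the functions $B\mapsto G_K(A\cup B)-G_K(A)$ for $A\subseteq[D]$. Put $\|z\|=\max_{f\in\mathcal F}|\langle f,z\rangle|$.

Each $f\in\mathcal F$ takes values in an interval of length 1 that contains 0. So $\|z\|=|z|$ for $z\ge0$, and any two laws are at distance at most 1. Replacing one argument at a time, and conditioning on the union of the others, gives
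$$|J_{G_K}(\nu_1,\dots,\nu_H)-J_{G_K}(\nu_1',\dots,\nu_H')|\le\sum_s\|\nu_s-\nu_s'\|.\tag{6}$$

For laws $\mu_i$ with $\sigma=\sum_{i\in I}|\mu_i|$, and for any $j\in I$, we also have
$$\Big\|\mu_I-\sum_{i\in I}\mu_i\Big\|\le2\sigma^2,\qquad\|\mu_I-\mu_j\|\le\sigma-|\mu_j|.\tag{7}$$
For the first bound, let $Z$ count the nonempty sets $B_i$. Then $|f(\bigcup_iB_i)-\sum_if(B_i)|\le(Z+1)\mathbf 1[Z\ge2]\le2Z(Z-1)$, and $\mathbb EZ(Z-1)\le\sigma^2$. For the second, the union differs from $B_j$ with probability at most $\sigma-|\mu_j|$.

Let $\mathcal N$ be the set of empirical laws of $n^{19}$ subsets of $[D]$. Let $\Theta$ be the set of *prices* $\bar f-\xi\mathbf 1$, where $\bar f$ is an average of $n^{19}$ members of $\pm\mathcal F$. Repetitions are allowed in both.

An average of $n^{19}$ independent variables in $[-1,1]$ deviates from its mean by more than $\xi$ with probability at most $2e^{-n/2}$. Since $2(2^D+1)e^{-n/2}<1$, sampling shows that:

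- every law is within $\xi$ of some $\nu\in\mathcal N$;
- for every $\psi\in\operatorname{conv}(\pm\mathcal F)$, some $\theta\in\Theta$ satisfies $\psi-2\xi\le\theta\le\psi$ on $\Omega$.

Both $|\mathcal N|$ and $|\Theta|$ are at most $2^{(D+2)n^{19}}$.

**Step 3: Best responses.** For a function $\theta$ on $\Omega$, let
$$h_i(\theta)=\max_{\mu\in S_i^K}\langle\theta,\mu\rangle=\max_{\mu\in S_i}\ \mathbb E_{B\sim\mu}\ \max_{B\setminus K\subseteq B'\subseteq B}\theta(B').$$
Agent $i$ *responds to* $\theta$ by selecting the first maximizer in $S_i$. Let $\mu_i^\theta\in S_i^K$ be the corresponding thinned law, so that $\langle\theta,\mu_i^\theta\rangle=h_i(\theta)$. The least mass in $S_i^K$ is $m_i=-h_i(-\mathbf 1)$, and it is attained by responding to $-\mathbf 1$. Put $m_I=\sum_{i\in I}m_i$.

For a group $I$ and a law $\nu$, define
$$\Delta_I(\nu)=2\xi+\max_{\theta\in\Theta}\Big[\langle\theta,\nu\rangle-\sum_{i\in I}h_i(\theta)\Big].$$
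Let $z^\theta=\sum_{i\in I}\mu_i^\theta$, and let $z^\alpha=\sum_\theta\alpha_\theta z^\theta$ for a probability vector $\alpha$ on $\Theta$. For all $\mu_i\in S_i^K$, we claim that
$$\min_\alpha\|z^\alpha-\nu\|\ \le\ \Delta_I(\nu)\ \le\ 2\xi+2\Big\|\sum_{i\in I}\mu_i-\nu\Big\|.\tag{8}$$

The right inequality follows from $h_i(\theta)\ge\langle\theta,\mu_i\rangle$ and $|\langle\theta,z\rangle|\le(1+\xi)\|z\|$. By the minimax theorem, the left side equals
$$\max_{\psi\in\operatorname{conv}(\pm\mathcal F)}\ \min_{\theta\in\Theta}\ \langle\psi,\nu-z^\theta\rangle.$$
Given $\psi$, take $\theta$ with $\psi-2\xi\le\theta\le\psi$. Since $z^\theta\ge0$ and $\nu$ is a law,
$$\langle\psi,\nu-z^\theta\rangle\le2\xi+\langle\theta,\nu\rangle-\langle\theta,z^\theta\rangle\le\Delta_I(\nu).$$
This proves (8). The mass of $z^\theta$ may be as large as $N$, and rounding the price downwards is what keeps $N$ out of the error.

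**Step 4: Two ways for a group to approach a target.** Fix $I$ and $\nu\in\mathcal N$.

In a *joint response*, each member independently draws $\theta\sim\alpha$ and responds to it. The members' thinned laws then sum to $z^\alpha$. If $\|z^\alpha-\nu\|\le\delta$, the law of the thinned union is within
$$5\delta+4|\nu|^2\tag{9}$$
of $\nu$. For $\delta\le1$, this follows from (7), which gives the bound $\delta+2(|\nu|+\delta)^2$. For $\delta>1$ it is trivial.

In a *leader response*, one member $j$ uses a minimizer $\alpha$ of (8) for the group $\{j\}$, and the others respond to $-\mathbf 1$. By (7), the law of the thinned union is within $\Delta_{\{j\}}(\nu)+m_I-m_j$ of $\nu$.

Let $\lambda_j(\nu)$ be $\Delta_{\{j\}}(\nu)-m_j$ rounded up to a multiple of $\xi$. By (8), it lies in $[-1,3]$. Define
$$e_I(\nu)=\min\Big\{1,\ \ 5\Delta_I(\nu)+4|\nu|^2,\ \ m_I+\min_{j\in I}\lambda_j(\nu)\Big\},\tag{10}$$
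where the last term is omitted if $I$ is empty. We have shown that some laws in the sets $S_i^K$, $i\in I$, have a union law within $e_I(\nu)$ of $\nu$.

Conversely, take any $\mu_i\in S_i^K$ of total mass $\sigma$, and choose $\nu\in\mathcal N$ within $\xi$ of $\mu_I$. Then $|\nu|\le\sigma+\xi$. By (7) and (8),
$$\Delta_I(\nu)\le4\xi+4\sigma^2,\qquad\Delta_{\{j\}}(\nu)\le4\xi+2(\sigma-|\mu_j|).$$
So the second term of (10) is at most $28(\xi+\sigma^2)$. The third is at most $5\xi+3(\sigma-|\mu_j|)$ for every $j\in I$. With an empty maximum read as 0, we obtain
$$\|\mu_I-\nu\|+e_I(\nu)\le29\xi+28\min\Big\{\sigma^2,\ \sigma-\max_{j\in I}|\mu_j|\Big\}.\tag{11}$$

**Step 5: Random groups.** Assign the agents independently and uniformly to groups $I_1,\dots,I_H$, and put
$$\Phi=\max_K\ \max_{\nu_1,\dots,\nu_H\in\mathcal N}\Big[J_{G_K}(\nu_1,\dots,\nu_H)-\sum_se_{I_s}(\nu_s)\Big].$$
Step 4, (6) and (4) show that $\Phi\le V$ for every assignment.

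For a lower bound, use $K$ and $\mu_i^\circ$ from (5). Call agent $i$ *heavy* if $|\mu_i^\circ|\ge n^{-3}$, and *light* otherwise. There are at most $n^5$ heavy agents. Bound the minimum in (11) by its first term in groups without a heavy agent, and by its second term in the other groups.

Two distinct agents share a group with probability $1/H$. So the expected sum of these minima is at most
$$\sum_{i\text{ light}}|\mu_i^\circ|^2+\frac{n^4}{H}+\frac{n^5\cdot n^2}{H}\le\frac3n.$$
Combining this with (5), (6), (11) and $H\xi=1/n$ gives
$$\Phi\le V,\qquad\mathbb E\,\Phi\ge V-114/n.\tag{12}$$

**Step 6: Proof of (a).** Since $\theta\ge-2$ on $\Omega$, each number $h_i(\theta)+2m_i$ is nonnegative. Let $a_I(\theta)$ be their sum over $i\in I$. Then
$$\Delta_I(\nu)=\max_{\theta\in\Theta}\big[2\xi+\langle\theta,\nu\rangle+2m_I-a_I(\theta)\big].\tag{13}$$

The encoder $\kappa[S_i]$ first draws the agent's group. For every $K$ and every group $I$, there are the following disjoint blocks of elements, to which only members of $I$ contribute.

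- For $m_I$ and for each $a_I(\theta)$, there is one block as in Lemma 2, with precision $\xi$ and $\beta=2^{-n^{20}}/n$. It has at most $n^{58}$ elements.
- For each $\nu\in\mathcal N$, there is one block with an element for each multiple of $\xi$ in $[-1,3]$. Member $j$ emits the element $\lambda_j(\nu)$. The union reveals $\min_{j\in I}\lambda_j(\nu)$ exactly, or shows that $I$ is empty.

There are at most $2^{n^{20}}$ blocks of each kind. So the width is at most $D'$, and we pad it to $D'$. With probability at least $1-1/n$, all the truncated sums are estimated within $\xi$.

On that event, every $e_I(\nu)$ can be recovered within $15\xi$, as follows.

- If the estimate of $m_I$ exceeds $2.5$, then $m_I\ge2$. By (8), $\Delta_I(\nu)\ge m_I-1\ge1$. The last term of (10) is also at least 1, so $e_I(\nu)=1$.
- Otherwise $m_I\le3$. A price with $a_I(\theta)\ge10$ gives a negative term in (13), both before and after truncation at 10. Since $\Delta_I(\nu)\ge0$, truncation does not change the maximum. So (13) is estimated within $3\xi$, and (10) within $15\xi$.

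The decoder $G'$ evaluates $\Phi$ with these estimates and clips the result to $[0,1]$. By (12), its expected absolute difference from $V$ is at most $(114+15+1)/n\le\eta$. This proves (a).

**Step 7: Proof of (b).** The seed fixes the groups. The coordinator computes a maximizer $(K,\nu_1,\dots,\nu_H)$ of $\Phi$. It announces this maximizer and, for each group, the first term of (10) that attains the minimum.

*First term.* The members respond to $-\mathbf 1$.

*Second term.* Take a minimizer $\alpha$ in (8). Since the second term is less than 1, we have $|z^\alpha|\le|\nu|+\Delta_I(\nu)\le1$. Set the weights below $\xi/(N|\Theta|)$ to zero, and round the others down to $\lceil\log(1/\xi)\rceil+1$ significant binary digits.

This removes total weight at most $2\xi$. Because $z^\theta\ge0$ and $|z^\theta|\le N$, it also moves $z^\alpha$ by at most $2\xi$. Renormalizing moves it by at most $3\xi$ more. The coordinator sends the rounded weights, using $O(\log n+\log\log4N)$ bits for each. The group renormalizes them and makes a joint response. By (9), its distance from $\nu$ is at most $e_I(\nu)+25\xi$.

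*Third term.* The coordinator announces $\min_j\lambda_j(\nu)$, so each member knows whether it belongs to the set $E$ of minimizers. The seed gives every agent $n^2$ independent *levels* in $\{0,\dots,\lceil\log N\rceil+1\}$, with $\Pr(\text{level}\ge s)=2^{-s}$ on this range.

Take $s=\lceil\log|E|\rceil+1$, so that $|E|2^{-s}\in[1/4,1/2]$. In each of the $n^2$ trials, exactly one member of $E$ reaches level $s$ with probability at least $1/8$. The coordinator announces a successful trial and $s$, using $O(\log n+\log\log4N)$ bits. This identifies a leader, and the group makes a leader response. All trials fail with probability at most $(7/8)^{n^2}\le\xi$, in which case the members respond to $-\mathbf 1$. The expected distance from $\nu$ is at most $e_I(\nu)+\xi$.

The whole message has $O(D'\log\log4N)$ bits. Given the groups and the levels, the agents' selections are independent. By (4), (6) and (12),
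$$\mathbb E\,J_G(\mu_1,\dots,\mu_N)\ge\mathbb E\,\Phi-25H\xi\ge V-139/n\ge V-\eta.$$

**Step 8: Proof of (c).** The maximum defining $\Phi$ has $2^D|\mathcal N|^H\le2^{D'}$ terms, so $G'$ can be tabulated in $2^{O(D')}$ operations. The local data $h_i(\theta)$, $\mu_i^\theta$, $m_i$ and $\lambda_i(\nu)$ are found by scanning $S_i$. The law $\kappa[S_i]$ is a mixture of $H$ product laws on $D'$ bits, so it too can be tabulated within the stated bound.

The coordinator needs only sums and minima of the local data and one pass over the levels. Each minimizer $\alpha$ solves a linear program with $|\Theta|+1$ variables and $|\Theta|+2|\mathcal F|+1$ constraints, whose vertices can be enumerated in $2^{O(D')}$ operations. With ties broken in a fixed order, all these maps are Borel. ∎
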